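# On the Limits of Duality for Low-Norm Interpolation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the junk-features model of Zhou, Sutherland and Srebro, strong duality computes the worst risk of any interpolator in a Euclidean ball. They suggest weak duality as a route to other settings. How far can such sample-by-sample certificates go? We study $\ell_p$ norms with $1<p<2$, dual exponent $q$, and $n^\gamma$ junk features. Uniform convergence of interpolators holds with leading constant one for every $\gamma>1$. We determine the best constant that a low-degree polynomial in the sample can certify. It is infinite below an explicit threshold, and above the threshold it is given by Gauss–Hermite quadrature. For even $q$, it drops from infinity to one at $\gamma=q^2/(3q-2)$. Our certificates have constant degree, and our lower bounds hold up to degree $n^{\Omega(1)}$. Under the bipartite planted clique conjecture, the threshold for even $q$ applies to every polynomial-time certificate, and so to every tractable dual problem.

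## 1 Introduction

A linear predictor can fit noisy labels exactly and still be consistent [2], even where the usual uniform convergence bounds fail [1, 3]. Zhou, Sutherland and Srebro [1] showed that uniform convergence *of interpolators* explains this in their junk-features model. Among interpolators within a factor $\alpha$ of the minimal Euclidean norm, the worst has asymptotic risk $\alpha^2\sigma^2$. The leading constant matters, since any constant above one fails to give consistency.

Their proof has a special feature. The worst-case risk is the value of a non-convex program with a tight one-dimensional dual. The resulting bound [1, Theorem 4.5] is valid for *every* sample, can be computed efficiently, and is sharp on typical samples. In other words, it is a certificate. Related dual calculations have been made for random features [5], and [1] proposes weak duality for settings where strong duality is lost.

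Later work extended the conclusion by other methods. Koehler et al. [4] handle general norms by Gaussian comparison, and much is now known about minimal $\ell_p$-norm interpolators [6, 7]. These results say that a bad interpolator is unlikely to exist. They give no efficient way to rule one out on a given sample.

We show that for $\ell_p$ norms, certification is strictly more demanding. Take $p=4/3$, with $n$ samples and $n^\gamma$ junk features. For every $\gamma>1$, all interpolators of nearly minimal norm have risk $\sigma^2+o(1)$. If $\gamma<8/5$, no low-degree certificate can show that their risk is below even a small power of $n$ (Theorem 3.1). Under a planted clique conjecture, neither can any efficient algorithm (Theorem 3.3). If $\gamma>8/5$, the sharp bound can be certified in polynomial time (Theorem 4.1). For general $p$ there is also an intermediate regime, where the best certifiable constant is finite but larger than one, and we find its value (Theorems 3.2 and 4.1).

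## 2 Problem setting

Fix $p\in(1,2)$, its dual exponent $q=p/(p-1)>2$, and $\gamma>1$. Let $g\sim\mathcal N(0,1)$ and $c_q=(\mathbb E|g|^q)^{1/q}$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Setting A.** The sample $\mathbf S=(X,Y)$ consists of $n$ i.i.d. copies of $(x,y)$, where $x=(x_S,x_J)$ and $y=\langle w_S^*,x_S\rangle+\epsilon$. Independently,
$$x_S\sim\mathcal N(0,I_{d_S}),\qquad x_J\sim\mathcal N(0,s^2I_d),\qquad \epsilon\sim\mathcal N(0,\sigma^2).$$
Here $d_S$, $w_S^*$ and $\sigma>0$ are fixed, $d=\lceil n^\gamma\rceil$, and $s^2=\lambda_n/d^{2/q}$ with $0<\lambda_n=o(n)$.

This is the model of [1], with the junk scaled for the $\ell_p$ norm. Write $L_{\mathcal D}(w)=\mathbb E(y-\langle w,x\rangle)^2$, let $\hat w$ be the interpolator of minimal $\ell_p$ norm, and put $\psi_n=(\mathbb E\|x_J\|_q^q)^{2/q}=c_q^2\lambda_n$. The analogue of the bound proposed in [1], with leading constant $K$, is
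$$L_{\mathcal D}(w)\le K\,\frac{\psi_n\|w\|_p^2}{n}\qquad\text{for all $w$ with }Xw=Y.\tag{$\star_K$}$$

**Proposition 2.1.** *In Setting A, $(\star_K)$ holds w.h.p. for every $K>1$, and $\psi_n\|\hat w\|_p^2/n\to\sigma^2$ in probability. Hence if $\alpha_n\to\alpha\geq1$, all interpolators with $\|w\|_p\le\alpha_n\|\hat w\|_p$ have risk at most $\alpha^2\sigma^2+o_P(1)$.*

This is essentially known from [4]. We include a short proof in the appendix, which contains the full proofs of all results.

It helps to standardize the data. Let $E$ be the noise vector and
$$Z=[\,E/\sigma,\ X_S,\ Z_J\,],\qquad Z_J=X_J/s,\qquad b=\sqrt n\,d^{-1/q}.$$
The matrix $Z$ has i.i.d. standard Gaussian entries and is an invertible linear function of $\mathbf S$. To each $w$ associate $z=(-\sigma,\ w_S-w_S^*,\ z_J)$, where $z_J=sw_J$. Then
$$Xw=Y\iff Zz=0,\qquad L_{\mathcal D}(w)=\|z\|_2^2,\qquad \frac{\psi_n\|w_J\|_p^2}{n}=\frac{c_q^2\|z_J\|_p^2}{b^2}.\tag{1}$$

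### 2.1 Certificates

A *certificate* for a property $\mathcal P$ of the sample is a test that accepts only samples satisfying $\mathcal P$, and that accepts w.h.p. in Setting A. As in [1], it may use all the parameters of the distribution, including $w_S^*$. Solving a dual problem and comparing its value with a threshold is one example. Another is to evaluate a polynomial, as in the trace-moment method.

**Definition 2.2.** Let $\pi_D(\mathcal P)$ be the infimum of $\mathbb Ef(\mathbf S)$ over polynomials $f$ of degree at most $D$ such that $f\ge0$ everywhere and $f\ge1$ on every sample violating $\mathcal P$.

Thus $\pi_D(\mathcal P)\in[0,1]$ is the best bound on the failure probability that Markov's inequality gives in degree $D$. If it tends to zero for a constant $D$, then testing whether $f(\mathbf S)<1$ is a polynomial-time certificate. The definition is a first-moment variant of low-degree refutation [12].

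Let $L$ be the smallest even integer that is at least $q$, and let $\mathcal L=\{L,L+4,L+8,\dots\}$. Let $G_j$ be distributed according to the $j$-point Gauss–Hermite rule. It is supported on the zeros of the Hermite polynomial $\mathrm{He}_j$, and its first $2j-1$ moments are those of $g$. Define
$$\gamma_\ell=\frac{q\ell}{2\ell+q-2}\quad(\ell\ge q),\qquad K_\ell=\left(\frac{\mathbb E|G_{\ell/2+1}|^q}{\mathbb E|g|^q}\right)^{2/q}\quad(\ell\in\mathcal L).$$
The exponents $\gamma_\ell$ exceed one and increase to $q/2$. If $q$ is an even integer, every $K_\ell$ equals one. Otherwise $K_\ell>1$ and $K_\ell\to1$ (Lemma A.2).

Our results give the following values for the best certifiable constant $K^*$. For $K>K^*$, $\pi_D(\star_K)\to0$ with a constant $D$. For $K<K^*$, $\pi_D(\star_K)\to1$ even with $D=n^{\Omega(1)}$.

| Junk dimension $n^\gamma$ | $K^*$ |
|---|---|
| $1<\gamma<\gamma_L$ | $\infty$ |
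| $\gamma_\ell<\gamma<\gamma_{\ell+4}$, for $\ell\in\mathcal L$ | $K_\ell$ |
| $\gamma\ge q/2$ | $1$ |

For example, let $p=3/2$. Then $K^*$ is infinite for $\gamma<4/3$ and equals $(3\pi/8)^{1/3}\approx1.056$ for $4/3<\gamma<24/17$. It reaches one, after infinitely many further steps, at $\gamma=3/2$.

**Relationship to previous work.** The closest lower bounds we know concern certifying restricted isometry and well-spreadness [8, 9, 10], where the obstruction is a planted sparse vector. A flat kernel vector at the usual sparsity threshold $\sqrt n$ violates $(\star_K)$ only for $\gamma$ up to $(q+2)/4$. In the other direction, one could certify the $2\to q$ norm of $Z_J^{\mathsf T}$, as Barak et al. [11] do for $q=4$. That norm has the required order only for $\gamma\ge q/2$, a scale that also appears in [7]. Our threshold $\gamma_L$ lies strictly between these two exponents.

Several of our tools are borrowed. The use of an undetectable planted distribution to rule out certificates follows [8, 13]. Hiding a moment-matched law, such as Gauss–Hermite quadrature, along one direction comes from Diakonikolas, Kane and Stewart [14], and our Hermite calculation is like that of [16]. Diakonikolas et al. [15] study sparse hidden directions, and they certify moments in sparse directions by entrywise tensor bounds. The extremal property of quadrature is classical [20]. Our contribution is to place the hidden direction on a sparse combination of the design's *own columns*, and to show that this obstruction gives both the exact threshold and the exact constant.

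## 3 Limits on certifying uniform convergence

By (1), a vector $u\in\ker Z_J$ with $\|u\|_2=1$ and $\|u\|_p\ll b$ can be added to an interpolator at little cost in norm and substantial cost in risk. A flat unit vector on $k=n^\kappa$ coordinates has $\ell_p$ norm $k^{1/2-1/q}$. Setting $\kappa_0=(q-2\gamma)/(q-2)$, we have
$$\frac{k^{1/2-1/q}}{b}=n^{(1/2-1/q)(\kappa-\kappa_0)},\qquad\quad \operatorname{sign}(\gamma-\gamma_\ell)=\operatorname{sign}(\gamma/\ell-\kappa_0).\tag{2}$$
So combinations of far fewer than $n^{\kappa_0}$ columns are almost free, and a certificate must control all of them. We will see that it can check the $\ell$th moment of the other columns along all such combinations only up to sparsity $d^{1/\ell}$. The two scales meet at $\gamma=\gamma_\ell$.

### 3.1 Polynomial certificates

For a constant $c>0$, consider a far weaker conclusion than that of Proposition 2.1:
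$$L_{\mathcal D}(w)\le n^{c}\qquad\text{for all $w$ with $Xw=Y$ and }\|w\|_p\le(1+n^{-c})\|\hat w\|_p.\tag{$\dagger_c$}$$

**Theorem 3.1.** *In Setting A with $\gamma<\gamma_L$, there is $c>0$ such that $\pi_{n^c}(\dagger_c)\to1$ and $\pi_{n^c}(\star_{n^c})\to1$.*

**Theorem 3.2.** *In Setting A, let $\ell\in\mathcal L$, $\gamma<\gamma_{\ell+4}$ and $K<K_\ell$. There is $c>0$ such that $\pi_{n^c}(\star_K)\to1$.*

*Proof sketch.* Choose $k$ junk columns at random, and let $\theta$ be the direction of their sum. In most other columns, replace the component along $\theta$ by a variable $\xi$ whose first $m-1$ moments are Gaussian. Low-degree polynomials cannot see this change when $k\gg d^{1/m}$.

The modified columns can cancel the chosen ones at an $\ell_p$ cost proportional to $(\mathbb E|\xi|^q)^{-1/q}$. With $m=L$, this moment can be polynomially large. With $m=\ell+4$, it can approach $\mathbb E|G_{\ell/2+1}|^q$. $\square$

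### 3.2 Arbitrary efficient certificates

A degree lower bound is not a running-time lower bound. To cover all tractable dual problems, we use an assumption from Brennan and Bresler [17]. Algorithms here may use real arithmetic, square roots and Gaussian sampling.

**Bipartite planted clique conjecture.** Let $n_0$ and $d_1$ be polynomially related, $k=o(\sqrt{n_0})$ and $k'=o(\sqrt{d_1})$. No polynomial-time algorithm distinguishes, with both error probabilities tending to zero, between a uniform matrix in $\{\pm1\}^{n_0\times d_1}$ and one in which a uniformly random $k\times k'$ submatrix has been set to $+1$.

**Theorem 3.3.** *Assume this conjecture. In Setting A with $\gamma<\gamma_q=q^2/(3q-2)$, there is $c>0$ such that neither $(\dagger_c)$ nor $(\star_{n^c})$ has a polynomial-time certificate.*

*Proof sketch.* Use one group of junk columns to define an orthonormal basis. Encode the input matrix in the signs of a second group, written in that basis. A planted block makes a sparse combination of the first group nearly parallel to a sum from the second. A third group cancels the small remainder. $\square$

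For even $q$ we have $\gamma_q=\gamma_L$, so this covers the whole range of Theorem 3.1.

## 4 Certifying uniform convergence above the threshold

The obstructions of Section 3 are the only ones.

**Theorem 4.1.** *In Setting A, let $\ell\in\mathcal L$, $\gamma>\gamma_\ell$ and $K>K_\ell$. There is a constant $D$ such that $\pi_D(\star_K)\to0$. In particular, $(\star_K)$ has a polynomial-time certificate.*

*Proof sketch.* Split $z\in\ker Z$ into a head $h$, containing the non-junk coordinates and the $k$ largest junk coordinates, and a tail. If $k\gg n^{\kappa_0}$, the tail contributes negligible risk. To bound the head, use $Zh$ as a dual vector. It then suffices to bound the $\ell_q$ norm of the inner products of $Zh$ with the remaining columns.

If $k\ll d^{1/\ell}$, entrywise checks on a few tensors show that these inner products have nearly Gaussian even moments up to order $\ell$, simultaneously for all sparse $h$. A polynomial majorant of $|t|^q$ turns this into the constant $K_\ell$. $\square$

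By Proposition 2.1, the certified risk bound on the ball of radius $\alpha\|\hat w\|_p$ tends to $K\alpha^2\sigma^2$. For even $q$ and $\gamma>q^2/(3q-2)$, any $K>1$ is allowed, so the $\alpha^2\sigma^2$ bound of [1] is recovered.

## 5 Discussion

In Euclidean geometry, the worst-case risk of low-norm interpolators can always be certified exactly. For every $p\in(1,2)$, there is a polynomially wide range of dimensions where this risk tends to the Bayes risk while low-degree certificates give only diverging bounds. Gaussian comparison escapes our lower bounds because it provides no test for individual samples. The barrier is also specific to *uniform* statements: given the distribution, the risk of $\hat w$ itself can be found by convex optimization.

Some questions remain. We do not settle the boundary cases $\gamma=\gamma_\ell$, or the exact rate of divergence below $\gamma_L$. When $q$ is not even, our lower bounds for $\gamma\ge\gamma_q$ apply only to polynomial certificates. Extending them to all efficient algorithms seems to need a reduction that preserves several moments. An unconditional lower bound for the sum-of-squares hierarchy would also be of interest.

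## A Proofs for Section 2

**Lemma A.1.** *Let $\theta\in\mathbb R^n$ be a unit vector, and let $d'/d\to1$. Let $V=\theta\xi^{\mathsf T}+(I-\theta\theta^{\mathsf T})W$, where $W\in\mathbb R^{n\times d'}$ is standard Gaussian. Suppose that $\xi$ is independent of $W$ and has i.i.d. entries with $\mathbb E\xi_1^2=1$ and $\mathbb E|\xi_1|^{2q}=o(d/n)$. Then w.h.p., uniformly in $\theta$, there is $v$ with*
$$Vv=\theta,\qquad \|v\|_p\le(1+o(1))\,\big(d\,\mathbb E|\xi_1|^q\big)^{-1/q}.$$

*Proof.* Put $\phi_i=\operatorname{sign}(\xi_i)|\xi_i|^{q-1}$. Since $\mathbb E|\xi_1|^q\ge1$, Chebyshev's inequality gives
$$\langle\xi,\phi\rangle=\|\phi\|_p^p=\sum_i|\xi_i|^q=(1+o_P(1))\,d\,\mathbb E|\xi_1|^q.$$
Let $\Pi$ project onto the row space of $(I-\theta\theta^{\mathsf T})W$. This is a uniformly random subspace of dimension $n-1$, independent of $\xi$. Hence
$$\mathbb E\|\Pi\phi\|_2^2=(n-1)\,\mathbb E|\xi_1|^{2q-2}=o(d).$$
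It follows that $\|\Pi\phi\|_p\le (d')^{1/p-1/2}\|\Pi\phi\|_2=o_P(d^{1/p})$ and $|\langle\xi,\Pi\phi\rangle|\le\|\xi\|_2\|\Pi\phi\|_2=o_P(d)$. Take $v=(\phi-\Pi\phi)/\langle\xi,\phi-\Pi\phi\rangle$. $\square$

*Proof of Proposition 2.1.* Gordon's theorem [18] states that for a closed nonempty subset $T$ of the unit sphere, with probability at least $1-e^{-t^2/2}$,
$$\min_{z\in T}\|Zz\|_2\ge\sqrt{n-1}-\mathbb E\sup_{z\in T}\langle\mathbf g,z\rangle-t,$$
where $\mathbf g$ is a standard Gaussian vector. Take $T=\{z:\|z\|_2=1,\ \|z_J\|_p\le b/(c_q\sqrt K)\}$. By Hölder's inequality, the expected supremum is at most $\sqrt{d_S+1}+\sqrt{n/K}$. For $K>1$, therefore, $T$ misses $\ker Z$ w.h.p. By homogeneity and (1), this gives $(\star_K)$.

Apply Lemma A.1 to $V=Z_J$, with $\theta=E/\|E\|_2$ and Gaussian $\xi$. The interpolator $(w_S^*,\|E\|_2\,v/s)$ has norm at most $\|w_S^*\|_p+(1+o_P(1))\sigma\sqrt{n/\psi_n}$. The first term is negligible because $\psi_n=o(n)$. The matching lower bound on $\|\hat w\|_p$ follows from $(\star_K)$ and $L_{\mathcal D}(\hat w)\ge\sigma^2$. $\square$

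**Lemma A.2.** *For $\ell\in\mathcal L$, there is an even polynomial $P$ of degree at most $\ell$ with $P(t)\ge|t|^q$ on $\mathbb R$ and $\mathbb EP(g)=c_q^qK_\ell^{q/2}$. Moreover, $K_\ell\ge1$, with equality exactly when $q$ is an even integer, and $K_\ell\to1$.*

*Proof.* If $q$ is even, take $P(t)=t^q$. Then $K_\ell=1$ because the quadrature is exact in degree $q$.

Otherwise let $j=\ell/2+1$ and $F(y)=y^{q/2}$ for $y\ge0$. Write $\mathrm{He}_j(t)^2=\Omega(t^2)$. The monic polynomial $\Omega$ has degree $j$. Its roots are positive and double, except for a simple root at zero when $j$ is odd.

Let $Q$, of degree at most $j-1$, interpolate $F$ at these roots with multiplicity. The function $F$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Rolle's theorem therefore gives the remainder formula
$$F(y)-Q(y)=F^{(j)}(\zeta)\,\Omega(y)/j!\qquad\text{for some }\zeta>0.$$
The product $\prod_{i=0}^{j-1}(q/2-i)$ has $j-L/2$ negative factors. This number is odd because $\ell\in\mathcal L$, so $F^{(j)}<0$. Thus $P(t)=Q(t^2)\ge|t|^q$, with equality exactly at the quadrature nodes. Since $\deg P\le2j-2$,
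$$\mathbb E|G_j|^q=\mathbb EP(G_j)=\mathbb EP(g)>\mathbb E|g|^q.$$
Finally, each moment of $G_j$ equals that of $g$ for large $j$. So $G_j\to g$ in distribution, $|G_j|^q$ is uniformly integrable, and $K_\ell\to1$. $\square$

## B Proofs for Section 3

### B.1 From kernel vectors to bad interpolators

**Lemma B.1.** *Suppose $Z_J$ has rank $n$.*

*(i) If some $u\in\ker Z_J$ has $\|u\|_2\ge1$ and $Kc_q^2\|u\|_p^2<b^2$, then $(\star_K)$ fails.*

*(ii) Let $(X_S,E)$ be as in Setting A. Let $Z_J$ be independent of them, not necessarily Gaussian, with columns satisfying $\max_i\mathbb E\|Z_i\|_2^q=O(n^{q/2})$. Suppose that w.h.p. some $u\in\ker Z_J$ has $\|u\|_2\ge1$ and $\|u\|_p\le n^{-3c}b$. Then $(\dagger_c)$ and $(\star_{n^c})$ both fail w.h.p.*

*Proof.* The vectors $w_t=\hat w+t(0,u/s)$ are interpolators. As $t\to\infty$,
$$L_{\mathcal D}(w_t)/t^2\to\|u\|_2^2,\qquad \psi_n\|w_t\|_p^2/(nt^2)\to c_q^2\|u\|_p^2/b^2.$$
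This proves (i), and with it the claim about $(\star_{n^c})$.

Let $\omega$ be the normalized projection of $E$ onto the orthogonal complement of the columns of $X_S$. It is uniform on the sphere and independent of $Z_J$, so $\mathbb E\|Z_J^{\mathsf T}\omega\|_q^q=O(d)$. Also,
$$(1+o_P(1))\,\sigma\sqrt n=\langle\omega,Y\rangle=s\langle Z_J^{\mathsf T}\omega,\hat w_J\rangle\le s\,\|Z_J^{\mathsf T}\omega\|_q\,\|\hat w\|_p.$$
Thus $s\|\hat w\|_p\ge n^{-c}b$ w.h.p. For $t=\pm n^c$, it follows that $\|w_t\|_p\le(1+n^{-c})\|\hat w\|_p$. By the parallelogram law, the average risk of these two interpolators is at least $n^{2c}>n^c$. $\square$

### B.2 The planted distribution

**Lemma B.2.** *For an integer $j\ge1$ and $A\ge\sqrt j$, there is a random variable $\xi_{j,A}$ such that:*

*(i) $|\xi_{j,A}|\le2A$, and its moments of order less than $2j+2$ are those of $g$;*

*(ii) $\mathbb E\xi_{j,A}^{2j+2}\ge A^2$;*

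*(iii) $\liminf_{A\to\infty}\mathbb E|\xi_{j,A}|^q\ge\mathbb E|G_j|^q$.*

*Proof.* Let $B$ be the symmetric tridiagonal matrix indexed by $0,\dots,j+1$, with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt j,A$. Give $\xi_{j,A}$ the spectral measure of $B$ at $e_0$. The row sums of $B$ are at most $2A$, which bounds its spectrum.

The moment $\langle e_0,B^te_0\rangle$ is a sum of nonnegative weights over closed walks from $0$ of length $t$. By the Hermite recurrence, $\mathbb Eg^t$ is the same sum for the infinite sequence $\sqrt1,\sqrt2,\dots$. Closed walks of length less than $2j+2$ do not use the last edge, which proves (i). The walk straight to $j+1$ and back has weight $j!A^2$, which proves (ii).

The leading $j\times j$ block of $B$ has the law of $G_j$ as its spectral measure at $e_0$ [21]. Fix a nonreal $\zeta$ and eliminate the last two coordinates of $\zeta I-B$ by a Schur complement. This changes the last diagonal entry of the leading block by $-j/(\zeta-A^2/\zeta)$, which tends to zero as $A\to\infty$. The Stieltjes transforms converge, so $\xi_{j,A}\to G_j$ in distribution. Fatou's lemma gives (iii). $\square$

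Given an integer $k\le\sqrt n$ and a random variable $\xi$, define the *planted distribution* as follows.

1. Draw $E$, $X_S$ and the first $n$ columns $Z_0$ of $Z_J$ as in Setting A.
2. Draw a uniform $k$-subset $I\subset[n]$. Put $h_I=\mathbf 1_I/\sqrt k$ and $\theta_I=Z_0h_I/\|Z_0h_I\|_2$.
3. Draw the remaining $d-n$ columns $V_i$ independently. Each is a copy of $\xi$ times $\theta_I$, plus an independent standard Gaussian vector in $\theta_I^\perp$.

Since $Z_0$ is almost surely invertible, $Z_J$ has rank $n$.

**Lemma B.3.** *Fix $m$. Suppose $|\xi|\le R$ with $R\ge1$, and the moments of $\xi$ of order less than $m$ are those of $g$. Let $1\le D\le k\le\sqrt n$ be integers with $D^2R^2d^{1/m}/k\to0$. If $\mathcal P$ fails w.h.p. under the planted distribution, then $\pi_D(\mathcal P)\to1$.*

*Proof.* Let $f$ be any polynomial allowed in Definition 2.2. Condition on $\mathcal F=(E,X_S,Z_0)$, which has the same law in both models. Write $\mathbb E_0$ and $\mathbb E_1$ for the conditional expectations in Setting A and in the planted model. Function norms are taken under $\mathbb E_0$, and $C$ denotes absolute constants.

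*Step 1: Hermite expansion.* Let $H_l=\mathrm{He}_l/\sqrt{l!}$ and $a_l=\mathbb EH_l(\xi)$. Then $a_0=1$, and $a_l=0$ for $0<l<m$. The recurrence $\sqrt{l+1}\,H_{l+1}(t)=tH_l(t)-\sqrt l\,H_{l-1}(t)$ gives $|a_l|\le(2R)^l$ by induction.

For fixed $I$, integrate out the components of the $V_i$ orthogonal to $\theta_I$. What remains of $f$ is a polynomial of degree at most $D$ in the variables $\langle\theta_I,V_i\rangle$. Expanding it in Hermite polynomials and averaging over $I$ gives
$$\mathbb E_1f=\mathbb E_0f+\sum_{t=1}^D\mathbb E_0[f\Lambda_t],\qquad \Lambda_t=\mathbb E_I\sum_{|\beta|=t}\ \prod_i a_{\beta_i}H_{\beta_i}(\langle\theta_I,V_i\rangle),\tag{3}$$
where $\beta$ ranges over multi-indices of length $d-n$.

For unit vectors $\theta,\theta'$, we have $\mathbb E_0[H_l(\langle\theta,V_i\rangle)H_{l'}(\langle\theta',V_i\rangle)]=\mathbf 1_{l=l'}\langle\theta,\theta'\rangle^l$. Hence, with $I'$ an independent copy of $I$,
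$$\|\Lambda_t\|_2^2=\mathbb E_{I,I'}\big[\langle\theta_I,\theta_{I'}\rangle^t\big]\sum_{|\beta|=t}\prod_ia_{\beta_i}^2.$$
A contributing $\beta$ has at most $t/m$ nonzero entries. There are at most $2^t$ choices for their ordered values, and at most $d^{t/m}$ for their positions. The sum over $\beta$ is therefore at most $(8R^2d^{1/m})^t$.

*Step 2: overlaps.* We now also average over $Z_0$. Given $I$ and $I'$, the vectors $y=Z_0h_I$ and $y'=Z_0h_{I'}$ are standard Gaussian with correlation $\rho=|I\cap I'|/k$. So $\langle\theta_I,y'\rangle=\rho\|y\|_2+\sqrt{1-\rho^2}\,g$ for a standard Gaussian $g$.

Outside an event of probability at most $2e^{-n/8}$, we have $\|y\|_2\le2\sqrt n$ and $\|y'\|_2\ge\sqrt n/2$. In that case, since $k\le\sqrt n$,
$$|\langle\theta_I,\theta_{I'}\rangle|\le\big(4|I\cap I'|+2|g|\big)/k.$$
Counting subsets of $I\cap I'$ gives $\mathbb E\,2^{|I\cap I'|}\le(1+k/n)^k\le e$. Also, $2e^{-n/8}\le k^{-k}$ for large $n$. Thus $\mathbb E|\langle\theta_I,\theta_{I'}\rangle|^t\le(Ct/k)^t$ for $1\le t\le D$, and
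$$\mathbb E_{\mathcal F}\|\Lambda_t\|_2^2\le\big(CDR^2d^{1/m}/k\big)^t.\tag{4}$$

*Step 3: passing to the first moment.* Gaussian hypercontractivity [19] states that $\|F\|_r\le(r-1)^{t/2}\|F\|_2$ for $r\ge2$ and polynomials $F$ of degree at most $t$. Combined with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it gives $\|f\|_2\le3^D\|f\|_1$.

Let $r=2D$, with dual exponent $r'$. Interpolation gives $\|f\|_{r'}\le\|f\|_1^{1-1/D}\|f\|_2^{1/D}\le3\|f\|_1$, and $\|f\|_1=\mathbb E_0f$ because $f\ge0$. Applying Hölder's inequality in (3), and then hypercontractivity to $\Lambda_t$, yields
$$\mathbb E_1f\le(1+\Delta)\,\mathbb E_0f,\qquad \Delta=3\sum_{t=1}^D(2D)^{t/2}\|\Lambda_t\|_2.$$
By (4), $\mathbb E\Delta\le3\sum_{t\ge1}(CD^2R^2d^{1/m}/k)^{t/2}\to0$.

Let $\varphi\in[0,1]$ be the conditional probability, given $\mathcal F$, that a planted sample violates $\mathcal P$. Then $\mathbb E_1f\ge\varphi$, so
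$$\mathbb E_0f\ge\frac{\varphi}{1+\Delta}\ge\varphi-\Delta.$$
Averaging over $\mathcal F$ gives $\mathbb Ef\ge1-o(1)$, uniformly in $f$. $\square$

### B.3 Polynomial certificates (Theorems 3.1 and 3.2)

For Theorem 3.1, take $j=L/2-1\ge1$. For Theorem 3.2, take $j=\ell/2+1$. Put $m=2j+2$, which equals $L$ or $\ell+4$ respectively. In both cases $\gamma<\gamma_m<q/2\le m/2$. By (2), we can choose
$$\gamma/m<\kappa<\min(\kappa_0,1/2),\qquad k=\lfloor n^\kappa\rfloor.$$
Fix $\eta>0$ with $2q\eta<\gamma-1$ and $4\eta<\kappa-\gamma/m$. Plant the variable $\xi=\xi_{j,A}$, where $A\le n^\eta$ will be chosen below. Lemma B.3 applies with $R=2A$ and any $D\le n^\eta$. It remains to show that the relevant properties fail on planted samples.

We have $\mathbb E\xi^2=1$ and $\mathbb E|\xi|^{2q}\le(2A)^{2q}=o(d/n)$. So Lemma A.1 gives $v$ with $Vv=\theta_I$. The vector $u=(h_I,-\|Z_0h_I\|_2\,v)$ lies in $\ker Z_J$ and has $\|u\|_2\ge1$. Since $\|Z_0h_I\|_2=(1+o_P(1))\sqrt n$, we have w.h.p.
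$$\frac{\|u\|_p}{b}\le n^{-(1/2-1/q)(\kappa_0-\kappa)}+\frac{1+o(1)}{(\mathbb E|\xi|^q)^{1/q}}.\tag{5}$$

For Theorem 3.2, Lemma B.2(iii) provides a constant $A$ with $(\mathbb E|\xi|^q)^{2/q}>Kc_q^2$. By (5) and Lemma B.1(i), $(\star_K)$ fails w.h.p. The theorem follows with $c=\eta$.

For Theorem 3.1, take $A=n^\eta$. Since $0\le L-q<2$, Lemma B.2 gives
$$\mathbb E|\xi|^q\ge\frac{\mathbb E\xi^L}{(2A)^{L-q}}\ge\frac14A^{q-L+2},$$
which grows polynomially. Hence the right side of (5) is eventually at most $n^{-3c}$ for some $c\in(0,\eta]$. The columns satisfy the moment condition of Lemma B.1(ii), because $A\le\sqrt n$. So $(\dagger_c)$ and $(\star_{n^c})$ fail w.h.p. $\square$

### B.4 The reduction (Theorem 3.3)

*Parameters.* Choose $\kappa$ with
$$\max(\gamma/q,\ 1-\gamma/2)<\kappa<\min(\kappa_0,\ 1/2).\tag{6}$$
To see that this is possible, note that $\gamma/q<\kappa_0$ by (2), and that both lower limits are below $1/2$. The inequality $1-\gamma/2<\kappa_0$ is equivalent to $\gamma(6-q)<4$, which is clear for $q\ge6$. For $q<6$, it follows from $\gamma<q^2/(3q-2)$ and
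$$4(3q-2)-q^2(6-q)=(q-2)^3>0.$$

For a small $\varepsilon>0$, put
$$k=\lfloor n^\kappa\rfloor,\qquad n_0=\lceil n^{2\kappa+\varepsilon}\rceil\le n,\qquad d_1=\lfloor d/3\rfloor,\qquad k'=\lfloor n^{\gamma/2-\varepsilon}\rfloor.$$
These parameters satisfy the conditions of the conjecture.

*Construction.* Given $U\in\{\pm1\}^{n_0\times d_1}$, build $Z_J=[Z_0,Z_1,Z_2]$ as follows.

1. Draw a standard Gaussian $Z_0\in\mathbb R^{n\times n_0}$. By Gram–Schmidt, write $Z_0=O\binom{R}{0}$, where $O$ is orthogonal and $R$ is upper triangular with positive diagonal.
2. Draw a standard Gaussian $W\in\mathbb R^{n\times d_1}$, and replace the signs in its first $n_0$ rows by $U$. Set $Z_1=OW$.
3. Draw the remaining columns $Z_2$, together with $X_S$ and $E$, independently as in Setting A.

If $U$ is uniform, the resulting sample has exactly the law of Setting A.

*The planted case.* Suppose $U$ has a planted block $I\times I'$. Put $\mu=\mathbb E|g|$ and
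$$u_0=\frac{\mathbf 1_I}{\sqrt k},\qquad u_1=-\frac{\sqrt n}{\mu k'\sqrt k}\,\mathbf 1_{I'},\qquad \theta=O\binom{u_0}{0}.$$
By the Bartlett decomposition, the entries of $R$ are independent, with $R_{ii}^2\sim\chi^2_{n-i+1}$ and standard Gaussians above the diagonal. We have
$$\mathbb E(R_{ii}-\sqrt n)^2\le\mathbb E(R_{ii}^2-n)^2/n\le2+n_0.$$
It follows that $\mathbb E\|Z_0u_0-\sqrt n\,\theta\|_2^2\le2n_0+2$.

Given the block, the entries of $W$ are independent with variance at most one. Their mean is $\mu$ on the block and zero elsewhere. Therefore $\mathbb E\|Z_1u_1+\sqrt n\,\theta\|_2^2\le n^2/(\mu^2kk')$. The remainder $e=Z_0u_0+Z_1u_1$ thus satisfies
$$\|e\|_2=O_P\big(\sqrt{n_0}+n/\sqrt{kk'}\big).$$

The Gaussian matrix $Z_2$ has at least $d/2\gg n$ columns, so its smallest singular value is at least $\sqrt d/2$ w.h.p. The least-squares solution of $Z_2u_2=-e$ then has
$$\|u_2\|_p\le d^{1/p-1/2}\|u_2\|_2\le2d^{-1/q}\|e\|_2.$$
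Hence $u=(u_0,u_1,u_2)\in\ker Z_J$ satisfies $\|u\|_2\ge1$ and
$$\frac{\|u\|_p}{b}=O_P\left(\frac{k^{1/2-1/q}}{b}+\frac{(d/k')^{1/q}}{\sqrt k}+\sqrt{\frac{n_0}{n}}+\sqrt{\frac{n}{kk'}}\right).$$
By (2) and (6), all four terms are polynomially small when $\varepsilon$ is small enough.

Every column of $Z_J$ has a $\chi_n$-distributed norm, so Lemma B.1(ii) applies for some $c>0$. A certificate for either property accepts w.h.p. when $U$ is uniform, and must reject w.h.p. when $U$ is planted. If it ran in polynomial time, it would contradict the conjecture. $\square$

## C Proofs for Section 4

*Proof of Theorem 4.1.* Choose $\kappa$ with
$$\max(\kappa_0,0)<\kappa<\min(\gamma/\ell,1/2).$$
This is clearly possible when $\kappa_0\le0$. Otherwise $\gamma<q/2$, and (2) gives $\kappa_0<\gamma/\ell<1/2$. Put $k=\lfloor n^\kappa\rfloor$, and fix $\varepsilon>0$ with $2\varepsilon<\min\{1/2-\kappa,\ (\gamma-\kappa\ell)/2\}$.

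*The polynomial.* Let $N=1+d_S+d$ and $\Gamma=Z^{\mathsf T}Z/n$. Let $M$ be $\sqrt n\,\Gamma$ with its diagonal set to zero. For even $t$ with $2\le t\le\ell$ and $a\in[N]^t$, define
$$T_a=\frac1N\sum_{i=1}^N\prod_{l=1}^tM_{ia_l},\qquad W_a=\sum_{\text{pairings $\tau$ of }[t]}\ \prod_{\{l,l'\}\in\tau}\Gamma_{a_la_{l'}}.$$
Fix an even integer $r>\gamma\ell/\varepsilon$, and set
$$f=\sum_{i,i'}\Big(n^\varepsilon k\,(\Gamma-I)_{ii'}\Big)^r+\sum_{t=2,4,\dots,\ell}\ \sum_{a\in[N]^t}\Big(n^\varepsilon k^{\ell/2}(T_a-W_a)\Big)^r.$$
This is a nonnegative polynomial of degree at most $2\ell r$.

*Its expectation tends to zero.* The Marcinkiewicz–Zygmund inequality implies that an average of $m$ i.i.d. centered variables has $L^r$ norm at most $C_rm^{-1/2}$ times that of one variable. Hence $\mathbb E(\Gamma-I)_{ii'}^r=O(n^{-r/2})$.

Now fix $a$ and condition on the columns that it indexes. The terms of $T_a$ with $i\in\{a_1,\dots,a_t\}$ vanish. For all other $i$, the vectors $(M_{ia_l})_l$ are i.i.d. centered Gaussians with covariance $(\Gamma_{a_la_{l'}})_{l,l'}$. By Isserlis' formula, each of those terms has conditional mean $W_a$.

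All fixed moments of the entries of $\Gamma$ are bounded. So the vanishing terms contribute $O(1/N)$ to the $L^r$ norm of $T_a-W_a$, and the same inequality gives $\mathbb E(T_a-W_a)^r=O(N^{-r/2})$.

By the choice of $\varepsilon$, each of the $O(N^\ell)$ terms of $f$ has expectation $O(n^{-\varepsilon r})$. Hence $\mathbb Ef\to0$.

*Every sample with $f<1$ satisfies $(\star_K)$.* Fix such a sample. All error terms from here on are deterministic and uniform over these samples.

Let $h$ be a unit vector with at most $2k$ nonzero coordinates, so that $\|h\|_1\le\sqrt{2k}$. Each term of $f$ is less than one, and therefore
$$|h^{\mathsf T}\Gamma h-1|\le2n^{-\varepsilon}.\tag{7}$$
Contracting $T-W$ with $h^{\otimes t}$ gives, for every even $t\le\ell$,
$$\left|\frac1N\sum_i(Mh)_i^t-(\mathbb Eg^t)\,(h^{\mathsf T}\Gamma h)^{t/2}\right|\le2^{\ell/2}n^{-\varepsilon}.$$
With the majorant $P$ of Lemma A.2, we obtain
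$$\frac1N\|Mh\|_q^q\le\frac1N\sum_iP\big((Mh)_i\big)=c_q^qK_\ell^{q/2}+o(1).\tag{8}$$

Now take any $z\in\ker Z$ and write $z=h+v$. Here $h$ keeps the $1+d_S$ non-junk coordinates and the $k$ junk coordinates of largest magnitude. For large $n$, it has at most $2k$ nonzero coordinates.

The supports of $h$ and $v$ are disjoint and $\Gamma z=0$, so $h^{\mathsf T}\Gamma h=-\langle v,Mh\rangle/\sqrt n$. Using (7), (8) and Hölder's inequality,
$$(1-o(1))\,\|h\|_2^2\le\frac{\|v\|_p\|Mh\|_q}{\sqrt n}\le\frac{c_q\sqrt{K_\ell}+o(1)}{b}\,\|z_J\|_p\,\|h\|_2.$$
For the tail, $\|v\|_\infty\le k^{-1/p}\|z_J\|_p$. Since $\kappa>\kappa_0$, (2) gives
$$\|v\|_2\le\|v\|_\infty^{1-p/2}\|v\|_p^{p/2}\le k^{1/q-1/2}\|z_J\|_p=o(1)\,\frac{\|z_J\|_p}{b}.$$
Altogether,
$$\|z\|_2^2\le(K_\ell+o(1))\,\frac{c_q^2\|z_J\|_p^2}{b^2}.$$
By (1) and $\|w_J\|_p\le\|w\|_p$, this implies $(\star_K)$ for all large $n$. Thus $f\ge1$ on every sample violating $(\star_K)$, and $\pi_{2\ell r}(\star_K)\le\mathbb Ef\to0$. $\square$
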